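\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\I}{\mathcal I}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Multiscale Single-Index Model:\\ SGD Recovery without Edgeworth Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Bruna \cite{Bru26}, which states that online SGD on the correlation objective recovers a Multiscale Single-Index Model (MSIM) of depth $K$ and patch size $d$ from $\widetilde O(d^{K-1})$ samples. We give a short proof that needs no Edgeworth expansion, linearized student or gradient flow. A Gaussian covariance identity factors the objective exactly across layers, and one inequality per layer controls the incoherence of the student.

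The statement needs a correction: for every $K\ge4$ we exhibit an admissible activation and an admissible initialization from which SGD does not move. We prove the theorem as stated when $K=2$, and at every depth when the activation is odd. For arbitrary admissible activations we prove it at every depth once filters and labels are centered. In each case the sample complexity is the one claimed, and the bound on the final error is at least as good.
\end{abstract}

\section{Introduction}

There are few models in which one can follow gradient descent while it trains all layers of a deep network together. The MSIM, due to Oymak and Soltanolkotabi \cite{OS18}, is one of them. It is a convolutional network with Gaussian input, disjoint patches of size $d$, and one planted filter $\theta_r$ in each of its $K$ layers. The main result of \cite{Bru26}, Theorem 6.1 there, states that a student with filters $w_r$, trained by online spherical SGD, drives every overlap $m_r=\ip{w_r}{\theta_r}$ to $1-o(1)$ within $\widetilde O(d^{K-1})$ steps.

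The difficulty is that the signal in layer $j$ has size $\prod_{r\ne j}m_r$, initially $d^{-(K-1)/2}$, while the usual error bound for a Gaussian approximation is $d^{-1/2}$. The argument in \cite{Bru26} expands to order $K$ around the Gaussian, analyzes a linearized student, and compares the two gradient fields. It then carries an $\ell^\infty$ bound and a family of signed mixed moments along the trajectory, in two phases, first for the flow and then for SGD.

In this work we replace these steps by two observations. First, the covariance of teacher and student is given exactly by a product of $K$ operators on functions of two variables. The $r$-th is $m_r$ times a rank-one operator, up to an error $\|w_r\|_4^2$. Errors are thus relative to the signal from the outset, and one Taylor step per layer is enough at any depth. Second, a relative error $\epsilon$ in the gradient adds only $O(\epsilon^2)$ to the ratio $\|w_r\|_4^2/m_r$. This ratio therefore stays small, and no other measure of incoherence is needed.

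Our proof uses that the student's preactivations have mean zero. The original argument needs a property of this kind too: \cite[Lemma 6.4]{Bru26} assumes centered summands, but is applied to hidden activations, which in general are not centered beyond the first layer. Their means can grow by a factor $\sqrt d$ per layer, and we show that this makes the stated theorem false for $K\ge4$. We therefore do not, and cannot, prove it in its printed generality. We prove it unchanged where centering is automatic ($K=2$, or odd activations), and for a centered algorithm in all other cases. Section~\ref{sec:concl} says what remains open.

\paragraph{Related Works.}
The Gaussian proxy for the objective, the form of the gradient estimate and the plan of propagating incoherence all come from \cite{Bru26}. The closest other work is that of Dai and Bruna \cite{DB26}, who treat the squared loss for $K=2$. They already use a Stein comparison, absolute moments of the filters, and summation by parts for the noise. Their comparison error is additive, which, as they note, is insufficient for $K>2$. The factorization of Section~\ref{sec:factor} is what removes this obstacle for the correlation objective.

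We split SGD into drift and martingale following Ben Arous, Gheissari and Jagannath \cite{BGJ21}. Delocalization was used for shallow models with non-Gaussian data in \cite{BPZ23,GJ25}. The covariance identity is classical \cite{BGH01}, and approximate integration by parts along an interpolation is a standard route to universality \cite{CH06}. Labels are already centered in the tensor method of \cite{OS18}, and zero-mean filters are a known remedy for the shift of activation means with depth \cite{HLL17,BDS21}.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell^p$ norm, $\odot$ for the entrywise product, $\one$ for the all-ones vector, and $G$ for a standard Gaussian. We set
\[
\sigma:=d^{-1/2},\qquad\text{so that }\|u\|_4^2\ge\sigma\text{ for every unit }u\in\R^d .
\]
In Sections \ref{sec:setup}--\ref{sec:sgd}, constants $c,C>0$ depend only on the parameters $\phi,K,B$ below and may change between lines.

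\section{Setup and Main Results}\label{sec:setup}

\subsection{The model and the algorithm}

Fix $K\ge2$ and place iid standard Gaussians $X$ on the $d^K$ leaves of the $d$-ary tree of depth $K$. Each leaf outputs its variable. Given unit vectors $\theta_1,\dots,\theta_K\in\R^d$, a node at height $r$ whose children output $Z_1,\dots,Z_d$ forms the preactivation $Y_r=\sum_i\theta_r(i)Z_i$ and outputs $\phi(Y_r)$. The output of the root is $f_\theta(X)$.

\begin{assumption}[Activation]\label{a:phi}
The function $\phi$ is Lipschitz and $C^{2K+2}$, with derivatives of polynomial growth, and $\E\phi(G)=0$, $\E\phi(G)^2=1$, $\kappa:=\E\phi'(G)\ne0$.
\end{assumption}

\begin{assumption}[Incoherent teacher]\label{a:theta}
For all $r$, $\|\theta_r\|_4^2\le B\sigma$ and $|\ip{\theta_r}{\one}|\le B$.
\end{assumption}

These two bounds are part of the planted event of \cite[Lemma 3.2]{Bru26}. By Markov's inequality, uniform directions satisfy them with probability at least $1-4K/B^2$.

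Let $H\subset\R^d$ be a subspace, let $\bar y\in\R$, and put $y=f_\theta(X)-\bar y$. The student $w=(w_1,\dots,w_K)$ lies in $\mathcal M=(S^{d-1}\cap H)^K$. Write $\mathsf P_j$ for the orthogonal projection onto $H\cap w_j^\perp$. Each step draws a fresh $X$ and updates all layers simultaneously:
\begin{equation}\label{eq:sgd}
w_j\leftarrow\frac{w_j+\eta g_j}{|w_j+\eta g_j|},\qquad g_j=y\,\mathsf P_j\nabla_{w_j}f_w(X),\qquad \eta=\eta_0d^{-K/2}\upsilon .
\end{equation}
Here $\upsilon=1$ if $K\ge3$ and $\upsilon=1/\log d$ if $K=2$. We call the choice $H=\R^d$, $\bar y=0$ \emph{plain SGD}. It is exactly the algorithm of \cite{Bru26}.

\begin{assumption}[Centering]\label{a:center}
One of the following holds:
\begin{enumerate}[label=(\alph*),nosep]
\item we run plain SGD and $K=2$;
\item we run plain SGD and $\phi$ is odd;
\item $H=\one^\perp$ and $|\bar y-\E f_\theta|\le B\sigma^{K-1}$.
\end{enumerate}
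\end{assumption}

Case (c) puts no further restriction on $\phi$ or $K$. Since $\Var f_\theta\le\|\phi'\|_\infty^{2K}$, the average of $d^{K-1}$ preliminary labels is a valid $\bar y$ with probability at least $1-\|\phi'\|_\infty^{2K}/B^2$.

\subsection{Main Results}

\paragraph{SGD recovery.}
Write $m_*=\min_rm_r$, and define the basin
\[
\mathcal B_\epsilon:=\{w\in\mathcal M:\ \|w_r\|_4^2\le\epsilon\,m_r\ \text{ for all }r\}.
\]
For uniform $w\in\mathcal M$ we have $\sqrt d\,\|w_r\|_4^2\to\sqrt3$ in probability and $\sqrt d\,m_r\Rightarrow G$. The probability of the basin thus tends to $\PP(G\ge\sqrt3/\epsilon)^K>0$.

\begin{theorem}[Recovery by online SGD]\label{thm:main}
Under Assumptions \ref{a:phi}--\ref{a:center} there are $\epsilon,S,c,C>0$, depending only on $\phi,K,B$, with the following property. Fix $\delta\in(0,1)$, then a sufficiently small $\eta_0>0$, and let $d$ be sufficiently large. Put $N=\lfloor S\eta_0^{-1}d^{K-1}\upsilon^{-2}\rfloor$. From any starting point in $\mathcal B_\epsilon$, with probability at least $1-\delta$:
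\begin{itemize}
\item \emph{Weak recovery:} the first time $n_0$ at which $m_*\ge1/2$ is at most $N/4$.
\item \emph{Strong recovery:} for all $n_0\le n\le N$,
\[
1-m_*(n)\le e^{-c\eta(n-n_0)}+C(\sigma+\eta d),
\]
and the exponential term is at most $\sigma$ when $n\ge N/2$.
\end{itemize}
\end{theorem}

Let us check that this gives \cite[Theorem 6.1]{Bru26} in cases (a) and (b). The basin there is defined, for constants $a,b>0$ supplied by the theorem and a large integer $P$, by
\begin{equation}\label{eq:old}
\begin{gathered}
m_r\ge a\sigma,\qquad \|\theta_r\|_\infty,\ \|w_r\|_\infty\le b\sqrt{\log(ed)/d},\\
\Big|\sum_i\theta_r(i)^pw_r(i)^q\Big|\le b\,d^{\frac12-\lfloor\frac{p+q-1}2\rfloor}\,m_r\qquad(3\le p+q\le P).
\end{gathered}
\end{equation}
Taking $(p,q)=(0,4)$ gives $\|w_r\|_4^4\le b\sigma m_r\le(b/a)m_r^2$. So for every $b$, this basin lies inside $\mathcal B_\epsilon$ once $a\ge b/\epsilon^2$. The conclusion there is that the overlaps exceed a constant at some time before $N$, and that $O(d^{K/2}\log d)$ steps later $1-m_*$ is $o(1)$, with an explicit bound of order at least $\sigma+\eta d\log d$. Since $d^{K/2}\log d=o(N)$, the time $\lceil N/2\rceil$ has these properties. For $K\ge3$, so does $n_0$. Our final error is $O(d^{-1/2})$ for $K\ge3$ and $O(1/\log d)$ for $K=2$.

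\paragraph{Failure without centering.}
The next result shows that \cite[Theorem 6.1]{Bru26} fails for $K\ge4$, unless its constants are chosen so as to make it vacuous.

\begin{theorem}[A frozen initialization]\label{thm:counter}
There is a $C^\infty$ activation with bounded derivatives, satisfying Assumption~\ref{a:phi}, for which the following holds. Fix $K\ge4$, $a,b>0$, $P\ge3$ and $\lambda\in(0,1)$. With probability $1-o(1)$ over independent uniform $\theta_r$, the basin \eqref{eq:old} is either empty or contains a point $w$ such that
\begin{itemize}[nosep]
\item all overlaps of $w$ are smaller than $\lambda$;
\item plain SGD started at $w$ does not move in its first $n$ steps, with probability at least $1-ne^{-cd}$.
\end{itemize}
Here $c>0$ does not depend on $d$, $n$ or the step size.
\end{theorem}

\paragraph{Roadmap.}
Section~\ref{sec:pop} estimates the population gradient, and Section~\ref{sec:sgd} deduces Theorem~\ref{thm:main}. Section~\ref{sec:counter}, which is independent of both, proves Theorem~\ref{thm:counter}.

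\section{The Population Gradient}\label{sec:pop}

The dynamics will use only the following facts about the network. Put $M_{-j}=\prod_{r\ne j}m_r$ and, when all overlaps are positive, $\I=\max_r\|w_r\|_4^2/m_r$.

\begin{proposition}[Noise and drift]\label{prop:drift}
Under Assumptions \ref{a:phi}--\ref{a:center}, for all $j$ and all $w\in\mathcal M$:
\begin{enumerate}[label=(\roman*)]
\item $\E\ip{g_j}{u}^4\le C$ for every unit vector $u$.
\item If $w\in\mathcal B_1$, then $\E g_j=A_j(\theta_j-m_jw_j+e_j)$, where
\[
\kappa^{2K}M_{-j}\le A_j\le CM_{-j},\qquad e_j\perp w_j,\qquad |e_j|\le C_1\I,
\]
and $C_1$ depends only on $\phi,K,B$.
\end{enumerate}
\end{proposition}

\subsection{Preliminaries}

We use three classical facts. The first is Burkholder's inequality \cite{Bur73}: for martingale differences $D_i$ and $p\ge2$,
\begin{equation}\label{eq:burk}
\Big\|\max_n\Big|\sum_{i\le n}D_i\Big|\Big\|_{L^p}\le C_p\Big(\sum_i\|D_i\|_{L^p}^2\Big)^{1/2}.
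\end{equation}
For the other two, let $X^t=tX+\sqrt{1-t^2}X'$ with $X'$ an independent copy of $X$. Let $\Xi_\varrho$ be a centered Gaussian pair with covariance $\Sigma(\varrho)=\left(\begin{smallmatrix}1&\varrho\\ \varrho&1\end{smallmatrix}\right)$. For $C^2$ functions with derivatives of polynomial growth,
\begin{equation}\label{eq:cov}
\Cov(f(X),h(X))=\int_0^1\E\ip{\nabla f(X)}{\nabla h(X^t)}\,dt,
\qquad
\frac{d}{d\varrho}\E F(\Xi_\varrho)=\E\,\partial_{12}F(\Xi_\varrho).
\end{equation}
Both follow from Gaussian integration by parts; see \cite{BGH01} for the first.

\paragraph{The coupled networks.}
Fix $t\in[0,1]$; all estimates will be uniform in $t$. Run the teacher on $X$ and the student on $X^t$. Let $\xi_r=(Y_r,W_r)$ be their preactivations at a node of height $r$, and let $\xi_0$ be their inputs at a leaf. For $x\in\R^2$ and $r\ge1$, set
\[
\Phi_r(x)=(\phi(x_1),\phi(x_2)),\qquad \psi_r(x)=\psi(x)=\phi'(x_1)\phi'(x_2),
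\]
and set $\Phi_0(x)=x$, $\psi_0=1$. If $\xi_{r-1}^i$ denotes the pair at the $i$-th child, then
\[
\xi_r=\sum_iz_i\odot\zeta_i,\qquad z_i=(\theta_r(i),w_r(i)),\qquad \zeta_i=\Phi_{r-1}(\xi_{r-1}^i).
\]
The $d$ subtrees are iid, and $\xi_r^{-i}:=\xi_r-z_i\odot\zeta_i$ is independent of the $i$-th one. All error terms below come from a single application of Cauchy--Schwarz: for $|u|\le1$,
\begin{equation}\label{eq:cs}
\sum_i|u(i)|\,|z_i|^2\le\|\theta_r\|_4^2+\|w_r\|_4^2\le(B+1)\|w_r\|_4^2 .
\end{equation}

Fix $j$ and a unit vector $v\in H\cap w_j^\perp$. A dot, or $\partial_s$, denotes the derivative at $s=0$ when $w_j$ is replaced by $w_j\cos s+v\sin s$. This curve stays in $\mathcal M$. For $F:\R^2\to\R$, we write $F=O_k(\lambda)$ if $F$ is $C^k$ and its derivatives of orders $0,\dots,k$ are bounded by $C\lambda(1+|x|)^C$. Polynomial growth justifies every differentiation under an expectation.

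A random variable has \emph{bounded moments} if each $L^p$ norm, $p<\infty$, is bounded in terms of $p,\phi,K,B$. A \emph{centered sum} at a node is a variable $\sum_iu(i)\omega_i$, where $|u|\le1$ and the $\omega_i$ are centered functions of the respective subtrees with bounded moments. By \eqref{eq:burk}, a centered sum has bounded moments.

\begin{lemma}[Moments]\label{lem:mom}
For $1\le r\le K$, the variables $Y_r-\E Y_r$, $W_r$ and $\dot W_r$ are centered sums. Moreover $\xi_r,\zeta_i,\dot\xi_r,\dot\zeta_i$ have bounded moments.
\end{lemma}

\begin{proof}
We first claim that $\E W_r=0$ everywhere on $\mathcal M$. In case (a), $W_1$ is a standard Gaussian, so $\E\phi(W_1)=0$. In case (b), $W_r$ is an odd function of the input. In case (c), the children have equal means and $\ip{w_r}{\one}=0$. Differentiating along the curve gives $\E\dot W_r=0$.

Now induct on $r$. Since $\phi$ is Lipschitz, $\zeta_i=(Z_i,Z_i')$ and $\dot\zeta_i$ have bounded moments. The derivative $\dot W_r$ equals $0$, $\sum_iv(i)Z_i'$ or $\sum_iw_r(i)\dot Z_i'$, according as $r<j$, $r=j$ or $r>j$. Each of $Y_r-\E Y_r$, $W_r$, $\dot W_r$ has mean zero, so it is the weighted sum of the centered summands. Finally $|\E Y_r|\le B|\E Z_1|$.
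\end{proof}

Take $t=1$. Then $\ip{g_j}{v}=y\,\phi'(W_K)\dot W_K$ has bounded moments. As $g_j\in H\cap w_j^\perp$, this proves Proposition~\ref{prop:drift}(i).

\subsection{The Gaussian proxy}

Define $\Psi(\varrho)=\E\phi(\Xi_{\varrho,1})\phi(\Xi_{\varrho,2})$. By \eqref{eq:cov}, $\Psi'(\varrho)=\E\psi(\Xi_\varrho)$. The Hermite expansion of $\phi$ shows that $\Psi(\varrho)=\kappa^2\varrho+\cdots$ is a power series with nonnegative coefficients summing to one. Hence
\begin{equation}\label{eq:Psi}
\kappa^2\varrho\le\Psi(\varrho)\le\varrho,\qquad\kappa^2\le\Psi'(\varrho)\le C\qquad(0\le\varrho\le1).
\end{equation}
Set $q_0=t$, $\varrho_r=m_rq_{r-1}$ and $q_r=\Psi(\varrho_r)$. Let $\Delta=\max_r\|w_r\|_4^2$, and write $U\approx V$ when $|U-V|+|\dot U-\dot V|\le C\Delta$. This relation is preserved by products of quantities that are bounded together with their derivatives.

\begin{lemma}[Central limit theorem with one derivative]\label{lem:clt}
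If $F=O_5(1)$, then $\E F(\xi_r)\approx\E F(\Xi_{\varrho_r})$ for $1\le r\le K$.
\end{lemma}

\begin{proof}
We induct on $r$. We have $\E\zeta_i\approx0$ and $\E\zeta_i\zeta_i^\top\approx\Sigma(q_{r-1})$, with equality for $r=1$ and by the induction hypothesis otherwise. Since the filters have unit norm, $|\ip{\theta_r}{\one}|\le B$ and $\E W_r=0$, it follows that
\begin{equation}\label{eq:two}
\E\xi_r=O(\Delta),\qquad\Cov(\xi_r)\approx\Sigma(\varrho_r).
\end{equation}

Let $L=\sum_iu(i)\omega_i$ be a centered sum and let $h=O_2(1)$. Expand $h$ around $\xi_r^{-i}$. The constant term drops out by independence, leaving
\[
\E[\omega_ih(\xi_r)]=\ip{\E[\omega_i\,z_i\odot\zeta_i]}{\E\nabla h(\xi_r^{-i})}+O(|z_i|^2).
\]
Replacing $\xi_r^{-i}$ by $\xi_r$ on the right costs another $O(|z_i|^2)$. Summing with \eqref{eq:cs} gives
\begin{equation}\label{eq:stein}
\E[L\,h(\xi_r)]=\ip{\Cov(L,\xi_r)}{\E\nabla h(\xi_r)}+O(\Delta).
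\end{equation}

\emph{Values.} This step needs only $F=O_3(1)$. Let $\xi^\tau=\sqrt\tau\,\xi_r+\sqrt{1-\tau}\,\Xi_{\varrho_r}$, with independent terms. Apply \eqref{eq:stein} to the two coordinates of $\xi_r-\E\xi_r$, and exact integration by parts to $\Xi_{\varrho_r}$. With the bound on $\E\xi_r$, this yields
\[
\frac d{d\tau}\E F(\xi^\tau)=\tfrac12\ip{\Cov(\xi_r)-\Sigma(\varrho_r)}{\E\nabla^2F(\xi^\tau)}+O(\Delta/\sqrt\tau).
\]
Using \eqref{eq:two} and integrating over $\tau\in[0,1]$, we get $\E F(\xi_r)=\E F(\Xi_{\varrho_r})+O(\Delta)$.

\emph{Derivatives.} By \eqref{eq:stein} with $L=\dot W_r$,
\[
\partial_s\E F(\xi_r)=\E[\dot W_r\,\partial_2F(\xi_r)]
=\partial_s\Cov(Y_r,W_r)\,\E\partial_{12}F(\xi_r)+\tfrac12\partial_s\Var(W_r)\,\E\partial_{22}F(\xi_r)+O(\Delta).
\]
By \eqref{eq:two} and the previous step applied to $\partial_{12}F$, this equals $\dot\varrho_r\,\E\partial_{12}F(\Xi_{\varrho_r})+O(\Delta)$. By \eqref{eq:cov}, the main term is $\partial_s\E F(\Xi_{\varrho_r})$.
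\end{proof}

\subsection{Factorization across scales}\label{sec:factor}

The error in Lemma~\ref{lem:clt} is too large for us to apply it to the objective itself. We first extract the product of the overlaps. For $F:\R^2\to\R$, define
\[
F_i(x)=\E F\big(\xi_r^{-i}+z_i\odot\Phi_{r-1}(x)\big),\qquad
T_rF=\psi_{r-1}\sum_i\theta_r(i)w_r(i)F_i .
\]

\begin{lemma}[Exact product formula]\label{lem:product}
$\displaystyle\Cov(f_\theta(X),f_w(X))=\int_0^1\E\big[(T_1T_2\cdots T_K\psi)(\xi_0)\big]\,dt$.
\end{lemma}

\begin{proof}
Let $\Gamma_r$ be the inner product of the gradients of $Y_r$ and $W_r$ with respect to their inputs. Then $\Gamma_0=1$. Since different children depend on disjoint sets of leaves, the chain rule gives
\[
\Gamma_r=\sum_i\theta_r(i)w_r(i)\,\psi_{r-1}(\xi_{r-1}^i)\,\Gamma_{r-1}^i .
\]
Multiply by $F(\xi_r)$ and condition the $i$-th term on the $i$-th subtree. This gives $\E[\Gamma_rF(\xi_r)]=\E[\Gamma_{r-1}(T_rF)(\xi_{r-1})]$. The integrand in \eqref{eq:cov} is $\E[\Gamma_K\psi(\xi_K)]$, and we apply this identity $K$ times.
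\end{proof}

Say that a linear operator $T$, depending on $s$, has \emph{size} $\lambda$ if $T$ and $\dot T$ both map $O_{k+2}(1)$ to $O_k(\lambda)$ for $0\le k\le2K-2$.

\begin{lemma}[Each factor is nearly rank one]\label{lem:rank}
Let $\Pi_rF=\E F(\xi_r)\,\psi_{r-1}$. Then $\Pi_r$ has size $1$, and $R_r:=T_r-m_r\Pi_r$ has size $\|w_r\|_4^2$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:mom}. For the second, let $F=O_{k+2}(1)$ and put $D_i(x)=z_i\odot(\Phi_{r-1}(x)-\zeta_i)$. Then
\[
R_rF=\psi_{r-1}\sum_i\theta_r(i)w_r(i)\big(F_i-\E F(\xi_r)\big),\qquad
F_i(x)-\E F(\xi_r)=\int_0^1\E\ip{D_i(x)}{\nabla F(\xi_r+\tau D_i(x))}\,d\tau .
\]
Differentiate the integral up to $k$ times in $x$ and at most once in $s$. This uses at most $k+2$ derivatives of $F$, and each term keeps a factor $z_i$ or $\dot z_i$. By Lemma~\ref{lem:mom}, the integral is $O_k(|z_i|)$ and its $s$-derivative is $O_k(|z_i|+|\dot w_r(i)|)$. Hence both $R_rF$ and $\dot R_rF$ are
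\[
O_k\Big(\sum_i\big(|w_r(i)|+|\dot w_r(i)|\big)|z_i|^2\Big),
\]
and \eqref{eq:cs} concludes.
\end{proof}

\subsection{Proof of Proposition \ref{prop:drift}(ii)}

Substitute $T_r=m_r\Pi_r+R_r$ in Lemma~\ref{lem:product} and expand into $2^K$ terms. For $r\ne j$ we have $\dot m_r=0$, so the two summands have sizes $m_r$ and $\I m_r$. For $r=j$ they have sizes $1$ and $\I$. Since $\psi=O_{2K}(1)$, Leibniz' rule shows that each term containing some $R_r$ has $s$-derivative $O(\I M_{-j})$.

The remaining term is $M_{-j}\,m_j\prod_r\E\psi(\xi_r)$. By Lemma~\ref{lem:clt}, $m_j\prod_r\E\psi(\xi_r)\approx m_j\prod_r\Psi'(\varrho_r)$, and $\Delta\le\I$. The chain rule gives $\prod_rm_r\Psi'(\varrho_r)=\partial_tq_K$, and $q_K$ vanishes at $t=0$. Integrating in $t$, we obtain
\[
\partial_s\Cov(f_\theta,f_w)=A_j\ip{\theta_j}{v}+O(\I M_{-j}),\qquad
A_j:=\frac{\partial q_K}{\partial m_j}=q_{j-1}\Psi'(\varrho_j)\prod_{r>j}m_r\Psi'(\varrho_r),
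\]
where $A_j$ is evaluated at $t=1$. The bounds on $A_j$ follow from \eqref{eq:Psi}.

Next, $\ip{\E g_j}{v}=\partial_s\Cov(f_\theta,f_w)+\E y\;\partial_s\E f_w$, and $\partial_s\E f_w=O(\Delta)$ by Lemma~\ref{lem:clt}. We also have $|\E y|\le C\sigma^{K-1}$. In case (a) this is Lemma~\ref{lem:clt} applied at $w=\theta$, in case (b) $\E y=0$, and in case (c) it is assumed. Since $m_r\ge\sigma$ on $\mathcal B_1$, the product $\E y\,\partial_s\E f_w$ is $O(\I M_{-j})$.

As $v$ was arbitrary, $\E g_j=A_j(\mathsf P_j\theta_j+e)$ with $e\perp w_j$ and $|e|\le C\I$. In cases (a) and (b), $\mathsf P_j\theta_j=\theta_j-m_jw_j$. In case (c) the two sides differ by $\ip{\theta_j}{\one}\one/d$, which is orthogonal to $w_j$ and has norm at most $B\sigma\le B\I$. We absorb it into $e_j$. \qed

\section{Online SGD}\label{sec:sgd}

We choose $\epsilon\le1/32$ small, then $S$ large, then $\eta_0\le1$ small, and finally $d$ large. The constants $c,C$ depend on none of these choices. Write $\E_n$ for expectation given the first $n$ samples. In the next two subsections we fix a layer, drop its index, and use subscripts for time.

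\subsection{Martingale and retraction controls}

Since $g_n\perp w_n$, the update is $w_{n+1}=\gamma_n(w_n+\eta g_n)$ with $\gamma_n=(1+\eta^2|g_n|^2)^{-1/2}$, and $0\le1-\gamma_n\le\eta^2|g_n|^2$. Proposition~\ref{prop:drift}(i) gives $\E_n|g_n|^4\le Cd^2$ and $\E_n\ip{g_n}{\theta}^2\le C$. Using $\eta d\le1$ and Cauchy--Schwarz, we get
\begin{equation}\label{eq:step}
\E_n(m_{n+1}-m_n)^2\le C\eta^2,\qquad
\E_nm_{n+1}-m_n\ge\eta\ip{\E_ng_n}{\theta}-C\eta^2d\,(|m_n|+\eta).
\end{equation}
Define the martingales $U_n=\eta\sum_{k<n}(g_k-\E_kg_k)$ and $V_n=\sum_{k<n}(m_{k+1}-\E_km_{k+1})$.

\begin{lemma}[Noise event]\label{lem:noise}
With probability at least $1-\delta$, in every layer and for all $n\le N$,
\[
\|U_n\|_4\le\tfrac14\sqrt\sigma,\qquad|\ip{U_n}{\theta}|\le\tfrac12\sigma,\qquad|V_n|\le\sigma .
\]
\end{lemma}

\begin{proof}
We have $\eta^2N\le S\eta_0\sigma^2$. By \eqref{eq:burk}, $\E\max_nV_n^2\le CS\eta_0\sigma^2$, and $\E\max_n\ip{U_n}{u}^4\le C(S\eta_0)^2\sigma^4$ for each unit $u$. Summing over the coordinate vectors gives $\E\max_n\|U_n\|_4^4\le C(S\eta_0)^2\sigma^2$. Apply Markov's inequality and take $\eta_0$ small.
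\end{proof}

From now on we work on this event, and the argument is deterministic.

\subsection{Propagation of incoherence}

\begin{lemma}[Stability of the basin]\label{lem:basin}
The iterates lie in $\mathcal B_{16\epsilon}$ at all times $n\le N$.
\end{lemma}

\begin{proof}
By the choice of $\epsilon$ and $d$, we may assume
\begin{equation}\label{eq:small}
\sqrt{B\sigma}+16C_1\epsilon\le\sqrt{\epsilon/8}\le\tfrac12 .
\end{equation}
Suppose that the claim holds before time $n$. For $k<n$, Proposition~\ref{prop:drift}(ii) gives
\[
w_{k+1}=\gamma_k\big[(1-\eta A_km_k)w_k+\eta A_k(\theta+e_k)+U_{k+1}-U_k\big],
\]
where $|e_k|\le16C_1\epsilon$, $A_k>0$, and both $\gamma_k$ and $1-\eta A_km_k$ lie in $[0,1]$. Unrolling the recursion,
\[
w_n=\alpha w_0+\beta(\theta+e)+\bar U,\qquad \bar U=\sum_{k<n}p_k(U_{k+1}-U_k),\qquad p_k=\gamma_k\prod_{k<l<n}\gamma_l(1-\eta A_lm_l).
\]
Here $\alpha\in[0,1]$, $\beta\ge0$, and $e$ is a convex combination of the $e_k$. The weights $p_k$ are nondecreasing and lie in $[0,1]$. Summation by parts therefore bounds any seminorm of $\bar U$ by twice its maximum on $U_1,\dots,U_n$. In particular $|\ip{\bar U}{\theta}|\le\sigma$ and $\|\bar U\|_4\le\frac12\sqrt\sigma\le\frac12\|w_n\|_4$.

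Taking the inner product with $\theta$ gives $\alpha m_0+\beta/2\le m_n+\sigma$, so $\beta\le4$. Taking $\ell^4$ norms and using \eqref{eq:small} gives $\frac12\|w_n\|_4\le\alpha\|w_0\|_4+\beta\sqrt{\epsilon/8}$. Therefore
\[
\|w_n\|_4^2\le8\alpha^2\|w_0\|_4^2+\epsilon\beta^2\le8\epsilon(\alpha m_0+\beta/2)\le8\epsilon(m_n+\sigma)\le8\epsilon m_n+\tfrac12\|w_n\|_4^2 .
\]
Hence $\|w_n\|_4^2\le16\epsilon m_n$ in every layer.
\end{proof}

\subsection{Weak and strong recovery}

We restore the layer indices. Let $x_j(n)=m_j(n)-V_j(n)$ and $x(n)=\min_jx_j(n)$. Lemma~\ref{lem:basin} gives $m_*\ge\sigma/(16\epsilon)\ge2\sigma$, and $|x-m_*|\le\sigma$. Thus $\sigma\le x\le2m_*$. One inequality now covers both phases.

\begin{lemma}[Growth of the smallest overlap]\label{lem:growth}
Let $\rho=C_2(\sigma+\eta d)$, with $C_2$ a large constant. For $n<N$ we have $x(n+1)\ge x(n)-C\eta$. If moreover $x(n)\le1-\rho$, then
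\[
x(n+1)\ge x(n)+c\eta\,x(n)^{K-1}(1-x(n)).
\]
\end{lemma}

\begin{proof}
All quantities are taken at time $n$. We first show that
\begin{equation}\label{eq:e}
|e_j|^2\le\tfrac12(1-m_*)+\sigma .
\end{equation}
If $m_*\le\frac12$, this holds because $|e_j|\le\frac12$. Otherwise, the bound $\|w_r\|_4^2\le2\|\theta_r\|_4^2+2|w_r-\theta_r|^2$ gives $\I\le4B\sigma+8(1-m_*)$. Since $|e_j|^2\le C_1^2\I^2\le16C_1^2\epsilon\,\I$, we get \eqref{eq:e} for small $\epsilon$.

The increment of $x_j$ is $D_j=\E_nm_j(n+1)-m_j(n)$. By \eqref{eq:step}, $|D_j|\le C\eta$, which is the first claim. Since $e_j\perp w_j$, we have $|\ip{e_j}{\theta_j}|\le\frac12|e_j|^2+\frac12(1-m_j^2)$. Proposition~\ref{prop:drift}(ii), \eqref{eq:step} and $\eta\le m_j$ then give
\[
D_j\ge\tfrac12\eta A_j\big(1-m_j-|e_j|^2\big)-C\eta^2d\,m_j .
\]

Assume $x\le1-\rho$. If $x_j\ge x+\sigma$, then $x_j+D_j\ge x+\eta$ because $\eta=o(\sigma)$, and this is more than we need. If not, then $m_j\le x+2\sigma\le3x$, and \eqref{eq:e} gives
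\[
1-m_j-|e_j|^2\ge\tfrac12(1-x)-4\sigma\ge\tfrac14(1-x).
\]
As $A_j\ge\kappa^{2K}(x/2)^{K-1}$, we obtain, for some $c\le1$,
\[
D_j\ge\eta x\,\big[\,2c\,x^{K-2}(1-x)-C\eta d\,\big].
\]
It remains to check that $C\eta d\le c\,x^{K-2}(1-x)$. If $x\le\frac12$, the right side is at least $\frac c2\sigma^{K-2}$, while $\eta d\le\eta_0\sigma^{K-2}$; so it suffices that $\eta_0$ be small. If $x\ge\frac12$, the right side is at least $c\,2^{2-K}\rho$; so it suffices that $C_2$ be large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Note that $\rho\to0$ as $d\to\infty$.

\emph{Weak recovery.} While $x\le\frac23$, Lemma~\ref{lem:growth} shows that $x$ increases, and that it passes from a level $\ell$ to $2\ell$ within $C\eta^{-1}\ell^{2-K}$ steps. Sum over the levels $\ell=2^i\sigma\le1$. The total is at most $C\eta^{-1}\sigma^{2-K}$ if $K\ge3$, and at most $C\eta^{-1}\log d$ if $K=2$. Both expressions equal $C\eta_0^{-1}d^{K-1}\upsilon^{-2}$, which is at most $N/4$ for large $S$. Once $x>\frac23$ we have $m_*\ge\frac12$.

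\emph{Strong recovery.} We have $x(n_0)\ge\frac13$. Whenever $x(n)\ge\frac13$, Lemma~\ref{lem:growth} gives
\[
1-x(n+1)\le\max\big\{(1-c\eta)(1-x(n)),\ \rho+C\eta\big\},
\]
so $x(n+1)\ge\frac13$ as well. By induction, $1-m_*(n)\le e^{-c\eta(n-n_0)}+\rho+C\eta+\sigma$. Finally, for $n\ge N/2$ we have $\eta(n-n_0)\ge\eta N/4\ge\frac S5\log d$, so the exponential is at most $\sigma$ for large $S$.
\end{proof}

\section{Failure without Centering}\label{sec:counter}

We prove Theorem~\ref{thm:counter}. The conditions \eqref{eq:old} allow a small tilt of each filter towards $\one$. The second layer then produces a mean of order $d^{-1/2}$, and the next two amplify it until the network saturates.

\paragraph{The activation.}
Center the indicator of $\{x>2\}$ and scale it to unit variance under the Gaussian law. The resulting function $\phi_0$ has $\E\phi_0(G)^3>0$, since $\PP(G>2)<\frac12$. It also has $\E[\phi_0(G)(G^3-3G)]>0$, since $x^3>3x$ for $x>2$. Mollify $\phi_0$ slightly and normalize again. We obtain a smooth nondecreasing $\phi$, constant on $(-\infty,1]$ and on $[3,\infty)$, which satisfies Assumption~\ref{a:phi}. Since $\E\phi'''(G)=\E[\phi(G)(G^3-3G)]$, it also satisfies
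\[
\chi:=\tfrac16\,\E\phi(G)^3\;\E\phi'''(G)>0 .
\]

\paragraph{The initialization.}
In each layer, take standard Gaussian vectors $h,h'\in\R^d$ whose coordinate pairs are iid copies of $\Xi_\lambda$. For a small constant $\beta>0$, set
\[
\theta_r=\frac h{|h|},\qquad w_r=\frac{h'+\beta\one}{|h'+\beta\one|},\qquad\nu=\sqrt{1+\beta^2}.
\]
Then $\theta_r$ is uniform. By the law of large numbers, in probability,
\begin{equation}\label{eq:lln}
d^{\frac{p+q}2-1}\sum_i\theta_r(i)^pw_r(i)^q\longrightarrow\nu^{-q}\,\E\big[\Xi_{\lambda,1}^p(\Xi_{\lambda,2}+\beta)^q\big],
\end{equation}
and likewise $\|w_r\|_3^3=O(\sigma)$. In particular $m_r\to\lambda/\nu\in(0,\lambda)$.

We check \eqref{eq:old}. For even $p+q$, it allows the left side of \eqref{eq:lln} to be as large as $b\sqrt d\,m_r$, so it holds. For odd $p+q$, it allows $b\,m_r$, while the limit in \eqref{eq:lln} is $O(\beta)$ by symmetry; so it holds once $\beta$ is small in terms of $b,\lambda,P$. Both $\|h\|_\infty$ and $\|h'\|_\infty$ are $(1+o(1))\sqrt{2\log d}$ in probability, so $\|w_r\|_\infty/\|\theta_r\|_\infty\to1/\nu<1$. Thus, on an event of probability $1-o(1)$, all these limits hold up to $o(1)$, and $w$ belongs to the basin whenever the basin is nonempty. We work on this event.

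\paragraph{Saturation.}
Let $W_r$ be the student's preactivation at height $r$, and let $\mu_r=\E\phi(W_r)$. We have $W_2=\sum_iw_2(i)\phi(G_i)$ with iid standard Gaussians $G_i$. Replace the variables $\phi(G_i)$ by independent standard Gaussians, one at a time. The first two moments agree, so by Taylor's formula the $i$-th replacement lowers the expectation of $\phi$ by
\[
\tfrac16w_2(i)^3\,\E\phi(G)^3\;\E\phi'''(Q_i)+O(w_2(i)^4),
\]
where $Q_i$ is the sum of the other terms at that stage. By Lyapunov's central limit theorem, $\E\phi'''(Q_i)\to\E\phi'''(G)$ uniformly in $i$. After all replacements the expectation is $\E\phi(G)=0$. Summing over $i$ and using \eqref{eq:lln},
\[
\sqrt d\,\mu_2\longrightarrow\chi\,(3\beta+\beta^3)/\nu^3>0 .
\]

By \eqref{eq:lln} again, $\ip{w_r}{\one}/\sqrt d\to\beta/\nu$. So $\E W_3=\mu_2\ip{w_3}{\one}$ tends to a constant $\ell>0$. Since $W_2\Rightarrow G$, we have $\Var\phi(W_2)\to1$, and the central limit theorem gives $W_3\Rightarrow G+\ell$. Hence $\mu_3\to\E\phi(G+\ell)$, which is positive because $\phi$ is nondecreasing and not constant.

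Now let $r\ge4$, and suppose that $\mu_{r-1}$ has a positive limit. Then $\E W_r=\mu_{r-1}\ip{w_r}{\one}$ is positive and of order $\sqrt d$. As $\phi$ is bounded and $|w_r|=1$, Hoeffding's inequality gives $\PP(W_r\le3)\le e^{-cd}$. Consequently $\mu_r\to\phi(3)>0$. By induction, $\PP(W_K\le3)\le e^{-cd}$.

When $W_K>3$ we have $\phi'(W_K)=0$, so the gradients of all layers vanish. A union bound over the first $n$ samples proves Theorem~\ref{thm:counter}. \qed

\section{Conclusions and Future Directions}\label{sec:concl}

The product structure of the MSIM gradient comes from an exact identity, and one ratio per layer controls the whole trajectory. Together these give recovery from $\widetilde O(d^{K-1})$ samples at every depth, provided that the student and the labels are centered.

Two cases of plain SGD with a non-odd activation are not decided here: depth $K=3$, and depth $K\ge4$ from a uniformly random starting point, as opposed to an arbitrary point of the basin \eqref{eq:old}. We doubt that restricting the starting point is enough at large depth. The gradient contains the term $\E f_\theta\,\nabla_w\E f_w$, which carries no factor of the overlaps. A formal expansion at a uniform point gives it size $d^{-1}\cdot d^{-1/2}$, which exceeds the signal $d^{-(K-1)/2}$ when $K\ge5$. This is only a heuristic, and we have not proved that it prevents recovery.

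\end{document}
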